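# The Number of Optimal Solutions of Minmax Regret Maximal Covering Problems with Edge Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minmax regret maximal covering location problem on a network with $m$ edges, where $p$ facilities may be placed anywhere and the demand on each edge is an unknown linear function between known linear bounds. We ask how many separate optimal solutions it can have. For every fixed $p$ the answer is $\Theta(m^{2p(p+1)})$, against $O(m^{2p})$ when the demand is known or is an unknown constant on each edge. In particular, a single facility can have $\Theta(m^4)$ isolated optimal locations, even on a network of bounded treewidth. The algorithm of Baldomero-Naranjo, Kalcsics and Rodríguez-Chía is therefore optimal, up to a factor $\log^* m$, for describing the optimal set. The same construction shows that finding just one optimal solution is at least as hard as 4-Orthogonal Vectors when $p=1$, and as finding a clique of size $p\lfloor p/2\rfloor$ in general. We also give an exact $(pm)^{O(p^2)}$ algorithm.

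## 1 Introduction

The Maximal Covering Location Problem (MCLP) of Church and ReVelle [12] asks for $p$ facility sites that bring as much demand as possible within a given radius. In applications such as placing defibrillators or bus stops, both the demand and the facilities may lie anywhere along the edges of a network.

The usual approach to such a continuous problem is to show that only a few points matter. Church and Meadows [11] did this for demand at the nodes. For known demand along the $m$ edges, Berman, Kalcsics and Krass [5] found $O(m^2)$ partition points between which the single-facility objective has a fixed representation. Blanquero, Carrizosa and G.-Tóth [8] treated several facilities by branch and bound.

When only bounds on the demand are available, a common criterion is to minimise the maximal regret, see Kouvelis and Yu [14]. Berman and Wang [6] applied it to gradual covering with node demand. Baldomero-Naranjo, Kalcsics and Rodríguez-Chía [3] introduced the version with edge demand (MMR-EMCLP). They solved the single-facility problem for unknown constant and for unknown linear demand in $O(m^4\log^* m)$ time, by constructing the whole maximal regret function, and left the multi-facility problem open. For linear demand we know of no faster algorithm and of no lower bound.

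The jump from $m^2$ to $m^4$ could be an artefact of the method, or regret could really create that many competing locations. We therefore ask: *how many connected components can the set of optimal solutions have?* One might expect the answer for $p$ facilities to be the $p$-th power of the answer for one, but the exponent turns out to be quadratic in $p$. Our results for unknown linear demand are the following.

- For every fixed $p$, the largest possible number of components is $\Theta(m^{2p(p+1)})$ (Theorems 1 and 4). If either the uncertainty or the slopes are removed, it is $O(m^{2p})$.
- For $p=1$, finding one optimal location in $O(m^{4-\varepsilon})$ time would give the same saving for 4-Orthogonal Vectors (Theorem 5).
- The problem can be solved in $(pm)^{O(p^2)}$ time (Theorem 2), and it encodes the search for a clique of size $p\lfloor p/2\rfloor$ (Theorem 6). For unknown constant demand, $(pm)^{O(p)}$ time suffices.

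The count is unconditional. Theorems 5 and 6 bound running times only as far as their source problems are hard. We state them as reductions, since conjectures of this kind are under revision [2].

Fine-grained lower bounds are known for discrete maximum coverage [13], the Euclidean $k$-center problem [7] and the discrete 1-center problem [1]. In [1] the min–max structure leads to source problems with alternating quantifiers. Here the precise position of a facility encodes a complete move of the opponent, so purely existential problems suffice. Our decoy edges play the role of the extra far point in [1]. Discrete choices are also encoded in a continuous parameter in [9], and the perturbation argument in Lemma 2 is classical [17, 16]. Bounded treewidth speeds up other problems on continuous networks [10], but all our instances have treewidth at most $12p+1$.

Section 2 defines the problem, and Section 3 gives the upper bound and the algorithm. Section 4 builds networks with a prescribed regret function, from which Section 5 derives the lower bounds. Section 6 lists open questions. The Appendix states the results from real algebraic geometry that we use.

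## 2 Definitions and Problem Description

Let $G=(V,E)$ be a connected undirected network with $m\ge2$ edges, viewed as a continuum of points with shortest path distance $d$. Each edge $e$ is identified with $[0,\ell_e]$ and carries affine bounds $0\le lb_e\le ub_e$. A *realisation* $w$ chooses on each edge an affine density $w_e$ with $lb_e\le w_e\le ub_e$. Our densities are per unit length; multiplying them by $\ell_e$ gives the convention of [3].

Given a radius $R>0$, a solution $X=(x_1,\dots,x_p)\in G^p$ covers the set $C(X)=\{z\in G:\min_i d(x_i,z)\le R\}$. Its covered demand is $g(X,w)=\int_{C(X)}w$. We put

$$r(X,Y)=\max_w\big(g(Y,w)-g(X,w)\big),\qquad r(X)=\max_{Y\in G^p}r(X,Y),\qquad r^*=\min_{X\in G^p}r(X).$$

The MMR-EMCLP asks for a solution attaining $r^*$. We say that the *planner* chooses $X$ and the *rival* chooses $Y$. The input consists of the lengths, $R$, and the values of the bounds at the ends of the edges. In bounds of the form $O(m^{c})$, $\Omega(m^c)$ and $\Theta(m^c)$, the number $p$ is fixed and the constant may depend on it.

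An affine density is determined by its two end values. Hence a realisation is a point of a box $[lb,ub]\subset\mathbb R^{2m}$, and $g(X,w)=\langle w,\mu(X)\rangle$. The two entries of $\mu(X)$ belonging to $e$ are the integrals of $1-u/\ell_e$ and $u/\ell_e$ over $C(X)\cap e$. As in [3], a worst case occurs at a vertex of the box, which we call an *extreme* realisation. With $g^*(w)=\max_Yg(Y,w)$,

$$r(X)=\max_{w\text{ extreme}}\big(g^*(w)-g(X,w)\big).\tag{1}$$

### 2.1 Partition cells

We extend the partition of [5] to several facilities. Once the edges carrying $x_1,\dots,x_p$ are fixed, $X$ ranges over a box in $\mathbb R^p$.

**Lemma 1.** *For each such box and each edge $e$ there is a set $\mathcal H_e$ of $O(p^2)$ hyperplanes, of the form $x_i=c$ or $x_i\pm x_{i'}=c$, with the following property. On the closure of each region into which $\mathcal H_e$ cuts the box, the length of $C(X)\cap e$ is affine and the two entries of $\mu(X)$ belonging to $e$ are polynomials of degree at most two.*

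**Proof.** The part of $e$ covered by $x_i$ is the intersection of $[0,\ell_e]$ with a union of at most five intervals. Four correspond to the choice of an end by which a path leaves the edge of $x_i$ and an end by which it enters $e$. The fifth is $[x_i-R,x_i+R]$, if $x_i$ lies on $e$. All endpoints, including $0$ and $\ell_e$, are constant or of the form $\pm x_i+c$.

Let $\mathcal H_e$ consist of the hyperplanes on which two of these $O(p)$ functions with nonconstant difference agree. Within a region their order is fixed. So, up to finitely many points, $C(X)\cap e$ is a fixed union of intervals between consecutive functions. Integration gives the claim, which extends to the closure by continuity. ∎

A *partition cell* is the closure of a region into which $\bigcup_e\mathcal H_e$ cuts a box. Over all $m^p$ boxes there are $(pm)^{O(p)}$ cells, and $O(m^{2p})$ for fixed $p$. The hyperplanes have only $p^2$ directions. Hence a cell is defined by at most $2p^2$ linear inequalities, including bounds on all coordinates, and a point of a box lies in at most $2^{p^2}$ of its cells.

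## 3 The Upper Bound

The exponent $2p(p+1)$ has a simple origin. An isolated optimum $X$ is determined by at most $p$ worst-case alternatives $Y_1,\dots,Y_p$. These $p+1$ solutions contain $p(p+1)$ facilities, each with about $m^2$ combinatorially different positions. The proof below makes this precise in the presence of degeneracies.

**Lemma 2.** *Let $Z\subset\mathbb R^p$ be defined by finitely many inequalities $f_i\le0$ of degree at most two, including upper and lower bounds on all coordinates. Call an index set $I$ active if all $f_i$, $i\in I$, vanish at a common point of $Z$. Then the number of components of $Z$ is at most $3^p$ times the number of active sets of size at most $p$.*

**Proof.** For a positive vector $\epsilon$ let $Z_\epsilon=\{X:f_i(X)\le\epsilon_i\text{ for all }i\}$. This set contains $Z$ and, by compactness, lies in any given neighbourhood of $Z$ when $\epsilon$ is small. So, for small $\epsilon$, different components of $Z$ lie in different components of $Z_\epsilon$, and every set that is active for $Z_\epsilon$ is active for $Z$. A polynomial image of $\mathbb R^p$ in $\mathbb R^{p+1}$ has measure zero. We may therefore assume that no $p+1$ of the equations $f_i=\epsilon_i$ have a common solution.

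In a component $Z'$ of $Z_\epsilon$, choose a point whose set $I$ of tight inequalities is maximal. Then $|I|\le p$. Let $A$ be the component of $\{f_i=\epsilon_i,\ i\in I\}$ through this point. The set $A\cap Z'$ is closed in $A$. It is also open in $A$, because all other inequalities are strict on it by maximality. Hence $A\subseteq Z'$. By (A1), each $I$ gives at most $3^p$ such sets $A$. ∎

**Theorem 1.** *For fixed $p$ and every $\theta$, the set $\{X:r(X)\le\theta\}$ has $O(m^{2p(p+1)})$ connected components.*

**Proof.** We first remove ties between realisations. For a positive vector $\eta\in\mathbb R^{2m}$ put

$$f_w(X)=g^*(w)-g(X,w)-\langle w-lb,\eta\rangle,\qquad r_\eta=\max_{w\text{ extreme}}f_w .$$

By (1), $r_\eta\le r$, and $r_\eta\to r$ uniformly as $\eta\to0$. So, for small $\eta$, the finitely many components of $\{r\le\theta\}$ lie in different components of $\{r_\eta\le\theta\}$, and it suffices to count the latter.

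Let $z(X,Y)=\mu(Y)-\mu(X)-\eta$. Any $2p+1$ entries of $\mu(Y)-\mu(X)$ form a piecewise polynomial map of $2p$ variables, whose image has measure zero. We can thus choose $\eta$ so that $z(X,Y)$ never has more than $2p$ zero entries.

Apply Lemma 2 to each partition cell $P$, using its linear inequalities and the inequalities $f_w\le\theta$. Suppose that $f_w(X)=\theta\ge r_\eta(X)$, and let $Y$ be optimal for $w$. For every extreme $w'$,

$$\langle w',z(X,Y)\rangle+\langle lb,\eta\rangle\le f_{w'}(X)\le f_w(X)=\langle w,z(X,Y)\rangle+\langle lb,\eta\rangle .$$

So $w$ maximises $\langle\cdot,z(X,Y)\rangle$ over $[lb,ub]$, and the signs of $z(X,Y)$ determine $w$ up to $2^{2p}$ choices.

Now consider a cell $P$ and an active set containing $k\le p$ realisations. Take a point $X$ at which it is active, and optimal solutions $Y_1,\dots,Y_k$ for these realisations. Up to a number of choices depending only on $p$, the cell and the active set are determined by:

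1. the edges carrying $X,Y_1,\dots,Y_k$;
2. the position of $X$ relative to the hyperplanes of Lemma 1, and the signs of $z(X,Y_1),\dots,z(X,Y_k)$.

There are $m^{p(k+1)}$ choices for the edges. Once they are fixed, each entry of $\mu$ has a bounded number of polynomial pieces. The second item is then determined by the signs of $O(m)$ polynomials of degree at most two in $p(k+1)$ variables, namely the hyperplanes of Lemma 1 for all $k+1$ solutions and all pieces of the entries of $z(X,Y_h)$. By (A2) there are $O(m^{p(k+1)})$ sign vectors. Summing $O(m^{2p(k+1)})$ over $k\le p$ completes the proof. ∎

**Observation 1.** If bounds and realisations are constant on each edge, then $g(\cdot,w)$ is affine on each cell, so $r$ is convex there. If the demand is known, then $r$ is quadratic on each cell, and Lemma 2 gives a bounded number of components per cell. In both cases the bound improves to $O(m^{2p})$.

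### 3.1 Resolution method

Only polynomially many of the realisations in (1) are needed for fixed $p$. This leads to an exact method for several facilities.

**Algorithm 1.**

1. Compute the partition cells.
2. For each pair of cells, list the sign vectors of the $2m$ polynomials representing $\mu(Y)-\mu(X)$. For each sign vector, add to a set $\mathcal W$ the realisation equal to $ub$ at the positive entries and to $lb$ elsewhere.
3. Compute $g^*(w)$ for every $w\in\mathcal W$.
4. For each cell $P$, minimise $\theta$ subject to $X\in P$ and $g^*(w)-g(X,w)\le\theta$ for all $w\in\mathcal W$.
5. Return the best solution found.

**Theorem 2.** *Algorithm 1 solves the MMR-EMCLP in time $(pm)^{O(p^2)}$ times a polynomial in the input length. For unknown constant demand, the first factor can be replaced by $(pm)^{O(p)}$.*

**Proof.** For every $X$ and $Y$, some member of $\mathcal W$ attains $r(X,Y)$. Hence (1) holds with the maximum restricted to $\mathcal W$, which proves correctness. By (A3), Steps 1 and 2 contribute a factor $(pm)^{O(p)}$, and this also bounds $|\mathcal W|$.

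Step 3 maximises a quadratic over each cell. Take a maximiser lying in a face of least dimension. It is the unique stationary point on the affine hull of that face, since otherwise the quadratic would be constant along a line leading to a smaller face. So it suffices to solve one linear system for each choice of at most $p$ of the inequalities of the cell, and to keep the best feasible solution. In particular, $g^*(w)$ is rational and has polynomial length.

Each problem in Step 4 has $p+1$ variables and $(pm)^{O(p)}$ quadratic constraints, so (A3) gives the factor $(pm)^{O(p^2)}$. For constant demand, replace $\mu(X)$ by the vector of covered lengths. Step 4 is then a linear program. ∎

## 4 Networks with a Prescribed Regret Function

Write $[N]=\{0,\dots,N-1\}$ and $z^+=\max\{z,0\}$, and let $\mathbf 1[\cdot]$ denote an indicator. Given $p,D\ge1$ and $N\ge2$, consider the following game. The planner chooses $a,t\in[N]^p$ and $\delta\in[0,\frac14]^p$. The rival then chooses a *label* $j\in[D]$ and $b,s\in[N]^p$, and receives

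$$\Phi_j=\Psi(b,s)+\Xi_j(a,t,\delta,b,s).$$

Here $\Psi$ is a quadratic form with integer coefficients, and each $\Xi_j$ is a sum of the following terms:

- **(T1)** integer multiples of $\delta_i^2$, $\delta_is_l$ and $\delta_ib_l$;
- **(T2)** one integer-valued function of each single variable $a_i,t_i,b_l,s_l$;
- **(T3)** optionally, one integer-valued function of a pair $s_l,s_{l'}$ with $l\ne l'$.

Let $\varphi(a,t,\delta)=\max_{j,b,s}\Phi_j$. This section proves the following result.

**Theorem 3.** *For every such game there is an instance of the MMR-EMCLP with $p$ facilities such that:*

1. *Up to the order of the facilities, the optimal solutions correspond bijectively to the minimisers of $\varphi$. Moreover, $r^*=C_0+C_1\min\varphi$ for constants $C_0$ and $C_1>0$.*
2. *The network has $O(p^2D^2N)$ edges, plus $O(DN^2)$ if terms (T3) occur. Deleting $12p$ nodes leaves a matching.*
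3. *The data are integers bounded by a polynomial in $p,D,N$ and the numbers defining the game. The instance, $C_0$ and $C_1$ are computed with a number of arithmetic operations linear in the bound of part 2.*

### 4.1 Tracks and probes

There are $p$ planner *families* and $p$ rival families, one for each facility of $X$ and of $Y$. A family is a set of disjoint edges of equal length $U$, called *tracks*, with coordinate $u\in[0,U]$. It has a set $W$ of *admissible* coordinates, and a list of functions on its tracks called *increasing signals*. These are given in Table 1.

*Table 1: The two kinds of families.*

| Family | Index of a track | $U$ | Admissible $u$ | Increasing signals |
|---|---|---|---|---|
| Planner | $a\in[N]$ | $N-\frac34$ | $t+\delta$, with $t\in[N]$, $\delta\in[0,\frac14]$ | $u$, $\;u+Na$ |
| Rival | $(j,b)\in[D]\times[N]$ | $N-1$ | $s\in[N]$ | $\zeta_1=u$, $\;\zeta_2=u+3Nj$, $\;\zeta_3=u+b+3Nj$, $\;\zeta_4=u+Nb+N^2j$ |

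Let $S_F$ be the set of admissible points of a family $F$. It contains the ends of all tracks of $F$. We call $X$ admissible if each $x_i$ is an admissible point $(a_i,t_i,\delta_i)$ of the $i$-th planner family. We call $Y$ admissible if each $y_l$ is an admissible point $(j_l,b_l,s_l)$ of the $l$-th rival family.

A *signal* is an increasing signal or its negative. Put

$$B=3N^2D,\qquad \Lambda=30B,\qquad R=3\Lambda .$$

All signals have absolute value at most $B$. The rest of the network consists of three kinds of objects, joined by edges called *links*. Tracks and links carry no demand.

- Each signal $\xi$ has a node $h_\xi$, its *hub*. It is joined to every track of its family, at the end $z$ where $\xi$ is largest, by a link of length $\Lambda-\xi(z)$.
- A *probe* is a pendant edge whose other end, its *root*, is joined to one hub or to two hubs of different families. The probe *listens to $\xi$ from $\theta$* if its link to $h_\xi$ has length $2\Lambda+\theta$. We always have $|\theta|\le3B=\Lambda/10$.
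- There are $p$ *decoys*. Each is an edge of length 1 with one end joined to every hub by a link of length $3R$.

There are $12p$ hubs, and deleting them leaves a matching.

**Lemma 3.** *Let $x$ lie on a track of $F$. Then $d(x,h_\xi)=\Lambda-\xi(x)$ for every signal $\xi$ of $F$. If a probe of length $\ell$ listens to $\xi$ from $\theta$, then $x$ covers its initial segment of length $\min\{\ell,(\xi(x)-\theta)^+\}$. It covers nothing of a probe that listens to no signal of $F$.*

**Proof.** The direct path to $h_\xi$ has length $\Lambda-\xi(x)\le1.1\Lambda$. Every other path uses at least two links and has length at least $1.8\Lambda$. A path between different families passes through the root of a probe or an end of a decoy, so it has length at least $3.8\Lambda>R$. Thus a probe can only be reached through its link to a hub of $F$, and the radius left at its root is $\xi(x)-\theta$. ∎

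### 4.2 Keeping the facilities on the tracks

Each family $F$ receives a set of probes, called its *anchor*, that rewards admissible positions. Let $\Gamma$ be half the total length of the gaps of $W$ in $[0,U]$. The anchor consists of:

- two probes of length 1 and density $\Gamma+1$, one listening to $u$ from $-1$ and the other to $-u$ from $-U-1$;
- for each gap, with midpoint $c$ and length $2\lambda$, two probes of length $\lambda$ and density 1, one listening to $u$ from $c$ and the other to $-u$ from $-c$.

Finally, divide all these densities by $3\Gamma+2$, which is at most $2N$. The total mass of the anchor is then $(4\Gamma+2)/(3\Gamma+2)\le\frac43$. Let $\alpha_F(z)$ be the mass covered by a point $z$.

**Lemma 4.** *We have $\alpha_F=1$ on $S_F$, and $\alpha_F(z)\le1-\min\{1,d(z,S_F)\}/(2N)$ for all $z\in G$.*

**Proof.** We compute before dividing by $3\Gamma+2$. A point on a track of $F$ covers the first two probes completely, and covers $\min\{\lambda,|u-c|\}$ of the two probes of a gap. The total is $3\Gamma+2-\operatorname{dist}(u,W)$, as required.

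Now let $z$ be at distance $\epsilon>0$ from the tracks of $F$, so that $d(z,S_F)=\epsilon$. A path from $h_u$ to $h_{-u}$ that traverses no track of $F$ must visit another family or a decoy. Its length is therefore at least $7.6\Lambda>2R$. Hence, for at least one of these two hubs, every path of length at most $R$ from $z$ to an anchor probe of that hub traverses a track of $F$.

If that hub is $h_u$, such a path has travelled at least $\epsilon+U+(\Lambda-U)$ on reaching it. If it is $h_{-u}$, the path has travelled at least $\epsilon+U+\Lambda$. In either case $z$ covers none of the gap probes of that hub, and a length of at most $(1-\epsilon)^+$ of its unit probe. The probes of the other hub have mass $2\Gamma+1$. The total is at most

$$2\Gamma+1+(\Gamma+1)(1-\epsilon)^+\le3\Gamma+2-\min\{1,\epsilon\}.\qquad∎$$

All other probes will be called *payoff probes*, and they have $lb=0$. Realisations on different edges are independent, so $r(X,Y)$ is a sum of contributions of the edges. Let $\Delta(X,Y)$ be the contribution of the payoff probes, and let $L=\sum(4+\ell_e)\max ub_e$, summed over these probes. Then $0\le\Delta\le L$.

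Moving one facility by a distance $\epsilon$ changes the covered part of a probe in a set of length at most $\min\{\ell_e,4\epsilon\}$. So it changes $\Delta$ by at most $L\min\{1,\epsilon\}$.

Choose an integer $K>3NL$ and set the remaining bounds as follows:

- on planner anchors, $lb=ub$ is $2K$ times the density above;
- on rival anchors, $lb=0$ and $ub$ is $4K$ times the density above;
- on decoys, $lb=0$ and $ub=3K$.

**Lemma 5.** *Every admissible $X$ satisfies $r(X)=2pK+\max\{\Delta(X,Y):Y\text{ admissible}\}$. Every optimal solution is admissible up to the order of its facilities.*

**Proof.** A point *touches* an anchor or decoy if it covers a part of positive length. Different anchors and decoys are more than $2R$ apart, so a point touches at most one. If $k\ge1$ facilities touch an anchor, they cover a mass of at most $1+(k-1)/3$ of it.

Let $X$ be admissible. It collects $2pK$ on the planner anchors and touches no rival anchor or decoy. Hence $r(X,Y)=2pK+\Delta(X,Y)\ge2pK$ for admissible $Y$.

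Suppose that $Y$ touches only $q<p$ rival anchors. One facility at each of these earns at most $4K$, and every other facility adds at most $3K$. Therefore

$$r(X,Y)\le\big(4q+3(p-q)-2p\big)K+L<2pK .$$

Otherwise each rival anchor is touched by exactly one facility of $Y$. Move this facility to a nearest admissible point of that family, at distance $\epsilon$. By Lemma 4 the rival gains at least $(2K/N)\min\{1,\epsilon\}$, and it loses at most $L\min\{1,\epsilon\}$. This proves the first claim.

Now suppose that $X$ touches only $q<p$ planner anchors. It collects at most $2K(q+(p-q)/3)$ on them, and it touches at most $p-q$ of the $2p$ rival anchors and decoys. The rival can thus use $q$ untouched rival anchors and $p-q$ further untouched rival anchors or decoys. All other edges with $lb=0$ contribute at least zero, so

$$r(X)\ge\big(4q+3(p-q)-2q-\tfrac23(p-q)\big)K\ge2pK+K/3>2pK+L .$$

Such an $X$ is not optimal.

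In the remaining case each planner anchor is touched by exactly one facility. Move these facilities to nearest admissible points, at distances $\epsilon_i$, and call the result $X'$. For every admissible $Y$,

$$r(X,Y)\ge r(X',Y)+(K/N-L)\sum_i\min\{1,\epsilon_i\}.$$

By the first claim, $r(X)>r(X')$ unless all $\epsilon_i$ vanish. ∎

### 4.3 Building the payoff

From now on $X$ and $Y$ are admissible. By Lemma 3 they cover initial segments of each payoff probe, say of lengths $c_X$ and $c_Y$. If the probe has *density* $ub=f$, it contributes $\int_{c_X}^{c_Y}f$ when $c_Y\ge c_X$, and zero otherwise.

A function of $(X,Y)$ is *obtainable* if some payoff probes contribute it up to an additive constant. Sums and nonnegative multiples of obtainable functions are obtainable. A function has *cost* $k$ if both it and its negative are obtainable with at most $k$ probes.

A *step* is a function $\mathbf 1[\xi\ge\theta]$ or $\mathbf 1[\xi<\theta]$, where $\xi$ is an increasing signal and $\theta$ is an integer with $|\theta|\le B$.

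**Lemma 6.** *Let $A$ be a step of a rival family. The following functions have cost $O(1)$:*

*(a) $A$;*

*(b) $AA'$, where $A'$ is a step of any other family;*

*(c) $A\cdot\mathbf 1[t_i=t]\,Q(\delta_i)$, where $t\in[N]$ and $Q$ is a polynomial of degree at most two.*

*Moreover:*

*(d) if $\zeta$ is a rival signal, $\xi$ is a signal of any other family and $|\theta|\le B$, then $(\zeta+\xi-\theta)^+$ is obtainable with at most two probes.*

**Proof.** At admissible points, increasing signals take values in $\mathbb Z+[0,\frac14]$. Consider a probe of length $\frac14$. If it listens to an increasing signal $\xi$ from $\theta-\frac14$, the corresponding facility covers it completely when $\xi\ge\theta$, and covers length zero otherwise. If it listens to $-\xi$ from $-\theta$, the two cases are exchanged. So such a probe can be *switched* by any step.

(a) A probe of density 4 switched by $A$ contributes $A$, and $1-A$ is also a step.

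(b) A probe of density 4 switched by $A$ and $A'$ contributes $A+A'-AA'$ if $A'$ belongs to the rival, and $A-AA'$ if it belongs to the planner. By (a), $-AA'$ is obtainable. Replacing $A'$ by $1-A'$ gives the other sign.

(c) Let $u=t_i+\delta_i$ and $\bar\delta=\min\{\frac14,(u-t)^+\}$. Choose an integer $c\ge\max_{[0,1/4]}|Q'|$. Take two probes of length $\frac14$ switched by $A$. The first listens to $u$ from $t$ and has the affine density $c-Q'$. The second listens to $-u$ from $-t-\frac14$ and has density $c$. Together they contribute

$$A\Big(\int_{\bar\delta}^{1/4}(c-Q')+c\bar\delta\Big)=A\big(Q(\bar\delta)+\tfrac c4-Q(\tfrac14)\big).$$

Since $Q(\bar\delta)=\mathbf 1[t_i=t]Q(\delta_i)+\mathbf 1[t_i<t]Q(0)+\mathbf 1[t_i>t]Q(\frac14)$, the unwanted terms are removed by (a) and (b). The same applies to $-Q$.

(d) Take a probe of length $4B$ and density 1 that listens to $\zeta$ from $\theta-2B$ and to $-\xi$ from $-2B$. The two covered lengths are $2B+\zeta-\theta$ and $2B-\xi$. If $\xi$ belongs to the planner, the probe contributes $(\zeta+\xi-\theta)^+$. Otherwise it contributes the larger length, which is $(\zeta+\xi-\theta)^++2B-\xi$. A second such probe, listening only to $\xi$ from $-2B$, then adds $2B+\xi$. ∎

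The next lemma is the key to the size of the network. It multiplies $\delta_i$ by a rival variable for all $N$ values of $t_i$ at once, with a number of probes linear in $N$.

**Lemma 7.** *The following functions have cost $O(ND)$:*

*(a) $\mathbf 1[j_l=j]\,\delta_is_l$ and $\mathbf 1[j_l=j]\,\delta_ib_l$, for $j\in[D]$;*

*(b) every product of two, possibly equal, variables among $b_1,s_1,\dots,b_p,s_p$.*

**Proof.** Put $n_0=3ND$ and $M=2n_0$. The signals $\zeta_1,\zeta_2,\zeta_3$ take values in $[n_0]$. So every function of one of them has cost $O(ND)$ by Lemma 6(a).

(a) For $c\in\{0,1\}$ define

$$H_c(z)=\sum_{k\in[n_0]}\big((2M+c)z-(M+c)(2k+1)\big)^+ .$$

The $k$-th summand has its breakpoint at $(k+\frac12)\big(1+\frac c{2M+c}\big)$, which lies in $[k+\frac12,k+\frac34]$. Thus $H_c(z)=0$ for $z\le0$. For an integer $0\le n\le n_0$ and $|\delta|\le\frac14$, only the summands with $k<n$ contribute at $n+\delta$, and

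$$H_c(n+\delta)=Mn^2+(2M+c)n\delta .\tag{2}$$

Let $u=t+\delta$ be the coordinate of $x_i$. Let $\zeta$ be the signal $\zeta_2$ or $\zeta_3$ of $y_l$, and put $v=\zeta-3Nj$. If $j_l\ge j$, then $v$ is an integer with $0\le v\le n_0-N$. If $j_l<j$, then $v\le-N$. For $\{c,c'\}=\{0,1\}$, equation (2) gives

$$H_c(v+u)+H_{c'}(v+N-u)=\mathbf 1[j_l\ge j]\,\big((c-c')\delta v+2Mv(v+N)+\chi(t,\delta)\big),$$

where

$$\chi(t,\delta)=Mt^2+M(N-t)^2+\big((2M+c)t-(2M+c')(N-t)\big)\delta .$$

The products $vt$ have cancelled. The left-hand side is obtainable by Lemma 6(d), since all thresholds have absolute value at most $6ND\le B$. The function $\mathbf 1[j_l\ge j]=\mathbf 1[\zeta\ge3Nj]$ is a step. So the second term on the right is a function of $\zeta$, and the third has cost $O(N)$ by Lemma 6(c). Using both choices of $(c,c')$, we find that $\delta v^+$ has cost $O(ND)$.

Finally,

$$\mathbf 1[j_l=j]\,\delta v=\delta v^+-\delta(v-3N)^+-3N\,\mathbf 1[j_l>j]\,\delta .$$

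The middle term is the function just built for $j+1$, or zero if $j=D-1$. The last has cost $O(N)$ by Lemma 6(c). When $j_l=j$, we have $v=s_l$ for $\zeta=\zeta_2$ and $v=s_l+b_l$ for $\zeta=\zeta_3$. This proves (a).

(b) Within one family, $s^2$ and $(s+b)^2$ are functions of $\zeta_1$ and $\zeta_3$, respectively. Also $b^2$ is a linear combination of $ND$ steps of $\zeta_4$. These three functions span $s^2$, $sb$ and $b^2$.

For two different families, use $s=\zeta_1$ and $b=\zeta_3-\zeta_2$. It then suffices to treat products $\zeta\zeta'$ of signals with values in $[n_0]$. For integers $0\le z\le2n_0$,

$$z^2=\sum_{k\in[2n_0]}(2z-2k-1)^+ .$$

By Lemma 6(d), both $(\zeta+\zeta')^2$ and $(n_0+\zeta-\zeta')^2$ are obtainable with $O(ND)$ probes. They equal $2\zeta\zeta'$ and $-2\zeta\zeta'$, respectively, plus functions of a single signal. ∎

**Proof of Theorem 3.** For each $j$, multiply every term of $\Xi_j$ by $\mathbf 1[j_l=j]$ for each rival index $l$ occurring in it, or by $\mathbf 1[j_1=j]$ if none occurs. Add up all these products, add $\Psi$, and subtract $\Pi\sum_{l\ge2}\mathbf 1[j_l\ne j_1]$. Call the result $\tilde\Phi$.

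If all labels equal $j$, then $\tilde\Phi=\Phi_j$. Choose the integer $\Pi$ larger than twice a bound on the absolute value of the rest of $\tilde\Phi$. Then unequal labels are never best for the rival, so $\max_Y\tilde\Phi=\varphi$.

The costs of the parts of $\tilde\Phi$ are as follows.

- A term (T1) costs $O(ND)$, by Lemmas 6(c) and 7(a).
- A term (T2) costs $O(N)$, by Lemma 6(a) and (b). Indeed, each of the events $a_i=a$, $\;t_i=t$, $\;j_l=j$, $\;(j_l,s_l)=(j,s)$ and $(j_l,b_l)=(j,b)$ has an indicator that is a difference of two steps.
- A term (T3) costs $O(N^2)$ and the penalty costs $O(pD)$, for the same reason.
- The form $\Psi$ costs $O(p^2ND)$, by Lemma 7(b).

We can therefore choose the payoff probes so that $\Delta-\tilde\Phi$ is constant on admissible pairs. Lemma 5 gives part 1. Tracks, anchors, decoys and their links add $O(p^2DN)$ edges, which gives part 2.

All numbers used are explicit and polynomially bounded. The lengths are multiples of $1/(8(2M+1))$. The denominators of the end values of the densities come only from a fixed power of two and the two values of $3\Gamma+2$. Multiplying the lengths and $R$ by one integer, and the end values by another, gives integer data and scales $r$ by a positive constant. The additive constant is found by evaluating one admissible pair. This gives part 3. ∎

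**Observation 2.** The proof only uses that $lb_e$ and $ub_e$ are themselves allowed realisations. So Theorem 3 and the lower bounds below also hold when $w_e$ may be any continuous function between the bounds, as in the general model of [3].

## 5 The Lower Bounds

### 5.1 The number of optimal solutions

**Theorem 4.** *For all $p\ge1$ and $N\ge2$ there is an instance with $O(p^4N)$ edges and exactly $N^{2p}(N^{2p}-1)^p$ optimal solutions, up to the order of the facilities. Hence, for fixed $p$, the largest number of components of the optimal set on networks with at most $m$ edges is $\Theta(m^{2p(p+1)})$.*

**Proof.** Take $D=p$ and put

$$\tau_i=4(N^{2p}-1)\delta_i,\qquad\sigma=\sum_{l=1}^p(s_l+Nb_l)N^{2l-2},\qquad\Phi_j=-(\tau_{j+1}-\sigma)^2 .$$

This is a game of the required form, with $\Psi=-\sigma^2$. Each $\tau_i$ ranges over $[0,N^{2p}-1]$, and $\sigma$ ranges over all integers in this interval. Therefore $\varphi=-\min_i\operatorname{dist}(\tau_i,\mathbb Z)^2$.

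The minimum $-\frac14$ is attained exactly when every $\tau_i$ lies in $\mathbb Z+\frac12$, while $a$ and $t$ are arbitrary. Theorem 3 gives the first claim, and Theorem 1 then gives the second. ∎

**Example 1.** Let $p=1$ and $N=2$. Before rescaling, the planner has two tracks of length $\frac54$, and $\tau=12\delta$. There are twelve optimal locations, at $24u\in\{1,3,5,25,27,29\}$ on each track. For general $N$, each of the $N$ tracks is a single edge carrying $N^3-N$ optimal locations.

**Observation 3.** For $p=1$, any algorithm that lists the optimal locations or the pieces of $r$ needs $\Omega(m^4)$ steps. Algorithm 2 of [3] constructs $r$ in $O(m^4\log^*m)$ steps, so it is optimal for this task up to the factor $\log^*m$.

### 5.2 The single-facility case

We now turn to finding one optimal solution. In *4-Orthogonal Vectors* we are given matrices $A_1,\dots,A_4\in\{0,1\}^{N\times D}$. The task is to choose one row of each so that no column contains four ones, or to report that this is impossible.

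**Theorem 5.** *Let $0<\varepsilon\le1$. Suppose that the optimal value, or an optimal location, of the single-facility MMR-EMCLP can be found in $O(m^{4-\varepsilon})$ time on instances that have polynomially bounded integer data and become a matching after deleting twelve nodes. Then 4-Orthogonal Vectors can be solved in $N^{4-\varepsilon}D^{O(1)}$ time, and satisfiability of CNF formulas with $n$ variables and $D$ clauses in $2^{(1-\varepsilon/4)n}D^{O(1)}$ time.*

**Proof.** Put $\tau=4(N^2-1)\delta$ and

$$\Phi_j=-(\tau-s-Nb)^2+A_1(a,j)+A_2(t,j)+A_3(b,j)+A_4(s,j).$$

Theorem 3 gives an instance with $O(D^2N)$ edges.

Suppose that the rows $(a,t,b_0,s_0)$ form a solution, and let the planner choose $a$, $t$ and $\tau=s_0+Nb_0$. If the rival chooses $(b,s)=(b_0,s_0)$, the four entries sum to at most 3. Otherwise the square is at least 1. Hence $\varphi\le3$.

Conversely, take any $(a,t,\tau)$ and let $s+Nb$ be an integer nearest to $\tau$. If $(a,t,b,s)$ is not a solution, some column $j$ gives $\Phi_j\ge4-\frac14$. So a solution exists if and only if $\min\varphi\le3$, and in that case rounding any optimal location produces one.

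For satisfiability we use the reduction of Williams [18]. Split the variables into four groups, index the rows by the $N=2^{\lceil n/4\rceil}$ assignments of a group, and write a one in column $j$ when the assignment does not satisfy clause $j$. ∎

### 5.3 The multi-facility case

With several facilities, the position of each one can store $\Theta(p)$ independent choices, which the rival can check in pairs.

**Theorem 6.** *Given a simple graph $H$ with $N\ge2$ nodes and an integer $p\ge2$, one can construct in time $(pN)^{O(1)}$ an instance with $p$ facilities and $p^{O(1)}N^2$ edges. Its optimal value, and also each of its optimal solutions, reveals whether $H$ has a clique of size $p\lfloor p/2\rfloor$.*

**Proof.** Let $q=\lfloor p/2\rfloor$ and let $[N]$ be the node set of $H$. Put

$$\tau_i=4(N^q-1)\delta_i,\qquad\sigma=\sum_{h=1}^qs_hN^{h-1},\qquad\sigma'=\sum_{h=1}^qs_{q+h}N^{h-1}.$$

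If all $\tau_i$ are integers, their base-$N$ digits list $pq$ nodes. Let position $(i,l)$ denote the digit of weight $N^{l-1}$ in $\tau_i$. There is one label $j$ for each pair of distinct positions $(i,l),(i',l')$, with payoff

$$\Phi_j=-(\tau_i-\sigma)^2-(\tau_{i'}-\sigma')^2-\mathbf 1[s_l\text{ and }s_{q+l'}\text{ are adjacent in }H].$$

Theorem 3 applies with $D\le p^4$, and all numbers have $O(p\log N)$ bits.

Suppose that the $\tau_i$ are integers listing a clique. Then either one of the squares is at least 1, or $s_l$ and $s_{q+l'}$ are distinct nodes of the clique. Hence $\varphi\le-1$.

Conversely, round arbitrary $\tau_i$ to nearest integers. If the digits do not list a clique of size $pq$, two positions hold equal or non-adjacent nodes. Choosing their label, and the two rounded values as $\sigma$ and $\sigma'$, gives $\varphi\ge-\frac12$. ∎

**Observation 4.** By adding nodes adjacent to all others, any clique size $k$ is handled with $p=O(\sqrt k)$. Let $|I|$ denote the input length. A running time $f(p)\,|I|^{o(p^2)}$ for the MMR-EMCLP would find $k$-cliques in time $f'(k)\,N^{o(k)}$. A running time $|I|^{O(p^{2-\varepsilon})}$ would decide 3-CNF formulas with $n$ clauses in time $2^{O(n^{1-\varepsilon/2}\log n)}$, through the standard reduction with $N=3n$ and $k=n$.

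## 6 Conclusions and Outlook

Uncertainty and linear demand together raise the number of separate optimal solutions from $O(m^{2p})$ to $\Theta(m^{2p(p+1)})$, while neither does so alone. This accounts for the fourth power in the known single-facility algorithm for linear demand, and for the quadratic exponent in our multi-facility algorithm.

Three questions remain open. First, our networks have bounded treewidth but are not planar, so trees and planar networks may admit smaller bounds. Second, we have not determined the best constant in the exponent of Theorem 2. Third, our reductions depend on very small relative differences in regret, so they do not exclude much faster approximation schemes.

## References

1. A. Abboud, M. Bateni, V. Cohen-Addad, Karthik C. S. and S. Seddighin. On complexity of 1-center in various metrics. arXiv:2112.03222.
2. J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.
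3. M. Baldomero-Naranjo, J. Kalcsics and A. M. Rodríguez-Chía. Minmax regret maximal covering location problems with edge demands. *Computers & Operations Research* 130, 2021. arXiv:2409.11872.
4. S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer, 2006.
5. O. Berman, J. Kalcsics and D. Krass. On covering location problems on networks with edge demand. *Computers & Operations Research* 74, 2016.
6. O. Berman and J. Wang. The minmax regret gradual covering location problem on a network with incomplete information of demand weights. *European Journal of Operational Research* 208, 2011.
7. L. Blank, K. Bringmann, P. Chalermsook, Karthik C. S., B. Kolbe, H. Le and G. van Wordragen. Fine-grained complexity of continuous Euclidean $k$-center. arXiv:2603.28265.
8. R. Blanquero, E. Carrizosa and B. G.-Tóth. Maximal covering location problems on networks with regional demand. *Omega* 64, 2016.
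9. K. Bringmann and A. Nusser. Translating Hausdorff is hard: fine-grained lower bounds for Hausdorff distance under translation. *Symposium on Computational Geometry*, 2021.
10. S. Cabello, D. Garijo, A. Kalb, F. Klute, I. Parada and R. I. Silveira. Algorithms for distance problems in continuous graphs. arXiv:2503.07769.
11. R. Church and M. Meadows. Location modeling utilizing maximum service distance criteria. *Geographical Analysis* 11, 1979.
12. R. Church and C. ReVelle. The maximal covering location problem. *Papers of the Regional Science Association* 32, 1974.
13. N. Fischer, M. Künnemann and M. Redzic. Conditionally tight algorithms for maximum $k$-coverage and partial $k$-dominating set via arity-reducing hypercuts. arXiv:2601.16923.
14. P. Kouvelis and G. Yu. *Robust Discrete Optimization and Its Applications*. Kluwer, 1997.
15. J. Milnor. On the Betti numbers of real varieties. *Proceedings of the AMS* 15, 1964.
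16. R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences, Série I* 316, 1993.
17. H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS* 133, 1968.
18. R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* 348, 2005.

## Appendix: Technical Notes

Let $f_1,\dots,f_\nu$ be real polynomials of degree at most two in $k$ variables.

**(A1)** Their common zero set has at most $2\cdot3^{k-1}$ connected components [15]. Every set defined by finitely many polynomial inequalities has finitely many components [4, Chapter 5].

**(A2)** For fixed $k$, the vector $(\operatorname{sign}f_1,\dots,\operatorname{sign}f_\nu)\in\{-,0,+\}^\nu$ takes $O(\nu^k)$ values on $\mathbb R^k$ [16].

**(A3)** Suppose that the coefficients are rational. In time $(2\nu)^{O(k)}$ times a polynomial in their bit length, one can list these sign vectors. Within the same time one can compute, as real algebraic numbers, the infimum of a linear function on $\{f_1\le0,\dots,f_\nu\le0\}$ and a minimiser if one exists [4, Chapter 13 and Section 14.2].
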